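# Gromov-Wasserstein Matching in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gromov-Wasserstein distance ($GW$) is used to align two noisy descriptions of the same object from their pairwise distances. It is NP-hard to compute, and the usual solvers only reach stationary points. We prove that this alignment problem is polynomial in the smoothed sense, whatever the underlying space. Take any metric space with $n$ points and diameter one, perturb its distances independently by an arbitrarily small constant amount, and measure the result twice with noise of arbitrarily large constant size. With high probability, our algorithm finds the globally optimal $GW$ coupling between the two measurements in polynomial time, and this coupling is the true correspondence. The same theorem matches dense correlated random graphs with arbitrary unknown edge probabilities at any constant correlation. To our knowledge, earlier polynomial-time guarantees required either a specific random model or vanishing noise. The algorithm builds a growing family of one-dimensional slices directly from each distance matrix. Its analysis reduces the comparison of two matrices to a stability property of a function of one matrix.

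## 1 Introduction

The Gromov-Wasserstein distance [1] compares two spaces through their internal distances, without placing them in a common space. Its optimal coupling serves as a correspondence between shapes, graphs or learned representations. The difficulty is that this coupling is the global minimizer of a non-convex quadratic program.

Vayer, Flamary, Tavenard, Chapel and Courty [2] proposed to avoid this program by slicing: they project two point clouds on lines and sort the projections. Their closed form on the line turned out to be false in general [3, 4], and slicing gives a different discrepancy rather than a $GW$ coupling. It also needs coordinates. Their conclusion asks how to work directly from a distance matrix.

For general matrices the problem is NP-hard [5, 6]. Even aligning nearly isomorphic graphs is hard under a standard hypothesis [7]. In applications, however, the two inputs are often noisy measurements of one object, which may be highly structured but is not specified exactly by an adversary. Smoothed analysis [8] describes this situation: the object is arbitrary, up to a small random perturbation.

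In this paper we show that $GW$ can be solved exactly, in polynomial time, on such inputs. We assume nothing about the dimension, rank, spectrum or symmetries of the underlying space. The measurement noise may exceed the perturbation by any constant factor.

The closest earlier results come from graph matching.

- **Arbitrary structure, little or no noise.** Isomorphism of randomly perturbed graphs is tractable when the two copies are identical [9, 10]. For correlated random graphs with arbitrary unknown edge probabilities, Rácz and Sridhar [11] give information-theoretic guarantees. Ding, Fei and Wang [12] give a polynomial-time algorithm at correlation $1-O(\log^{-2}n)$. Their result also covers sparse graphs, which ours does not.
- **Constant noise, specific models.** Tree counting works above a constant correlation threshold for Erdős–Rényi graphs [13] and Gaussian point clouds [14]. Ding and Li reach every constant correlation for Wigner matrices [15] and sufficiently dense Erdős–Rényi graphs [16]. Huang, Jiao, Li and Li [17] do so for high-dimensional random geometric graphs.

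We obtain arbitrary structure and arbitrary constant noise together. From [15] we take the idea of guessing a constant number of matched points and then creating features faster than their correlation decays. The analysis in [15] uses centered matrices and nearly Gaussian iterates. Here the mean matrix is unknown, cannot in general be estimated, and may be much larger than the perturbation. We therefore use different features and a different argument.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $S_n$ for its permutations. The number of points moved by $\sigma\in S_n$ is $m(\sigma)$. Euclidean and Frobenius norms are both written $\|\cdot\|$, and the operator norm is $\|\cdot\|_{op}$. The $i$-th row of $X$ is $X_i$. For an $n\times n$ matrix we set $[Y]_q=(n^{-2}\sum_{i,j}|Y_{ij}|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The parameter $\tau$ below is fixed, and $n$ is large in terms of $\tau$.

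## 2 Gromov-Wasserstein distance

**Definition.** Let $A,B\in[0,1]^{n\times n}$ be symmetric with zero diagonal, and give every point the weight $1/n$. Then
$$GW_2^2(A,B)=\min_{\pi}J(\pi),\qquad J(\pi)=\sum_{i,j,k,l}|A_{ik}-B_{jl}|^2\,\pi_{ij}\pi_{kl},\tag{1}$$
where $n\pi$ ranges over all doubly stochastic matrices. A permutation $\sigma$ defines the coupling $\pi_{ij}=\frac1n\mathbf 1_{j=\sigma(i)}$.

**Smoothed instances.** Let $0<\tau\le 1/4$. We call a random pair $(A,B)$ of such matrices *$\tau$-smoothed* if the pairs $(A_{ij},B_{ij})$, $i<j$, are independent and
$$\mathbb EA_{ij}=\mathbb EB_{ij},\qquad \operatorname{Cov}(A_{ij},B_{ij})\ge\tau\qquad\text{for all }i<j.\tag{2}$$
The common means $p_{ij}$ are otherwise arbitrary, and every pair may have its own law. None of these laws is known to the algorithm.

For instance, let the distances of an object be perturbed independently with variance at least $\tau$. Two unbiased measurements of the perturbed distances, with independent errors and values in $[0,1]$, satisfy (2).

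**Computational aspects.** If $O(\tau^{-2}\log n)$ correctly matched points are known, the others can be found by linear assignment. Guessing these points takes time $n^{O(\tau^{-2}\log n)}$. The task is to start from a number of guesses that does not grow with $n$.

## 3 From slices to exact Gromov-Wasserstein matching

We first state the main result. We then introduce a stability property of feature maps, construct features that have it, and use them to match the points.

**Theorem 3.1 ($GW$ in smoothed polynomial time).** *For every $\tau\in(0,1/4]$ there is a randomized polynomial-time algorithm with the following property. Let $(A,B)$ be any $\tau$-smoothed pair. The algorithm receives $A$ and a copy of $B$ whose points have been relabeled by an unknown permutation $\sigma^*$. With probability $1-o(1)$, uniformly over the law of $(A,B)$ and over $\sigma^*$:*

- *the coupling defined by $\sigma^*$ is the unique minimizer of (1) for the two inputs, among all couplings;*
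- *the algorithm returns $\sigma^*$, and hence the exact value of $GW$.*

Replace each entry above the diagonal by an independent Bernoulli variable having that entry as its mean. This preserves (2), so in the rest of this section $A$ and $B$ are binary. They then have the same product law on the set $\Omega$ of adjacency matrices on $[n]$. Our features commute with relabeling, so in the analysis we take $\sigma^*=Id$.

**Stable features.** For a real positive semidefinite matrix $\varrho$ and a real symmetric matrix $M$, put $\|M\|_\varrho^2=\operatorname{tr}(M\varrho M)$. A map $F$ from $\Omega$ to a Euclidean space is *$\lambda$-stable* if, for every $A_0\in\Omega$, there is $\varrho\succeq0$ with $\operatorname{tr}\varrho\le1$ such that
$$\|F(A)-F(A_0)\|\le\lambda\,\|A-A_0\|_\varrho\qquad\text{for all }A\in\Omega.\tag{3}$$

**Theorem 3.2 (Stable features survive the noise).** *Let $F$ be $\lambda$-stable, with $\|F\|^2\le n$ everywhere and $\mathbb E\|F(A)\|^2\ge\alpha n>0$. Then*
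$$\mathbb E\langle F(A),F(B)\rangle\ge\alpha\,\tau^{\lambda^2/\alpha}\,n,\qquad \operatorname{Var}\langle F(A),F(B)\rangle\le C\lambda^2n^{3/2}.$$

*Sketch of the proof.* Stability bounds the average Fourier degree of $F$. Since $A$ and $B$ have the same law, every Fourier coefficient contributes nonnegatively to the overlap, and Jensen's inequality gives the first bound. For the second, we approximate the overlap by a maximum of quadratic functions. ∎

Thus the unknown mean cannot cancel the signal. It remains to construct, from one matrix, stable features that distinguish the points.

**Slicing a matrix.** A *slice* assigns a real number to each point, and a family of slices is a matrix with $n$ rows. The first slices are the columns $A_{\cdot,I}$ indexed by a tuple $I$ of $K$ distinct *anchors*. Put $H=A/\sqrt n$ and $\theta=H\mathbf 1$. New slices are obtained by four operations.

1. *Lift.* The map $\mathrm{Lift}_b$ replaces each row $x$ by $(\|x\|-1/b)_+\,(x/\|x\|)^{\otimes k}$, where $k=b^{40}$. Zero rows stay zero.
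2. *Tag.* Let $\psi_L:\mathbb R\to\mathbb R^L$ be the 1-periodic curve that runs at constant speed along the quarter circles joining the basis vectors $e_1,e_2,\dots,e_L,e_1$. It has unit norm and is $2L$-Lipschitz. The map $\mathrm{Tag}_{L,\theta}$ replaces the row $\Phi_i$ by $\psi_L(\theta_i)\otimes\Phi_i$.
3. *Mix.* Multiply by the unitary matrix $e^{\mathrm itH}$, and store real and imaginary parts as separate columns.
4. *Project.* Take the nearest point in the set
$$\mathcal K(w,q,\mu)=\Big\{X:\ \max_i\|X_i\|^2\le w,\ \ XX^T\preceq wI_n+Y\text{ for some symmetric }Y\text{ with }[Y]_q\le\mu\Big\}.$$

This set is compact, convex and invariant under row permutations, and it contains $0$. Its matrix constraint is modeled on the dual of the semidefinite relaxation of sparse PCA [18].

Let $C_0$ be a large absolute constant, and set
$$b_0=\lceil C_0\tau^{-2}\rceil,\qquad a=64\tau^{-2}\log(1/\tau),\qquad K_*=\lceil\max(b_0^{400},e^{40a})\rceil.$$
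For $K_*\le K\le\log n$, start from $\Delta_0=1$ and $\nu_0=K^{-1/2}$, and define
$$b_{r+1}=b_r^{150},\qquad k_r=b_r^{40},\qquad \Delta_{r+1}=k_r\Delta_r,\qquad \nu_{r+1}=(b_r^{44}\nu_r)^{k_r}.$$
Let $\ell$ be the first index with $\Delta_\ell\log K\ge16\log\log n$. Put $q_r=2k_r$ for $r<\ell$, put $q_\ell=\lceil\log n\rceil$, and let
$$\mu_r=q_rb_r\nu_r,\qquad \mathcal K_r=\mathcal K(b_r,q_r,\mu_r).$$
Write $\mathcal G(T)=[0,T]\cap T^{-1}\mathbb Z$. Given times $t_r\in\mathcal G(b_r^{18})$, the features are $F=X^{(\ell)}$, where
$$X^{(0)}=\operatorname{Proj}_{\mathcal K_0}\big(K^{-1/2}A_{\cdot,I}\big),\qquad X^{(r+1)}=\operatorname{Proj}_{\mathcal K_{r+1}}\Big(e^{\mathrm it_rH}\,\mathrm{Tag}_{b_r^9,\theta}\big(\mathrm{Lift}_{b_r}X^{(r)}\big)\Big).\tag{4}$$

**Theorem 3.3 (Properties of the features).** *There are times $t_0,\dots,t_{\ell-1}$, determined by the law of $A$, such that for every tuple $I$ of $K$ distinct anchors:*

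- *$F$ is $\sqrt{2\Delta_\ell}$-stable and $\|F\|^2\le n$;*
- *$\mathbb E\|F(A)\|^2\ge\tau^2n/16$.*

*Sketch of the proof.* Lifting multiplies the stability constant by $\sqrt{k_r}$. Because mixing is unitary, the other operations only add smaller terms. For the second property, we show that the projections after the first one remove little mass. The centered part of the mixed slices is already close to $\mathcal K_{r+1}$. The matrix $\mathbb Ee^{\mathrm itH}$ is small outside a small subspace for a suitable $t$, and tagging prevents the slices from concentrating in that subspace. ∎

**From features to a matching.** Put $\varepsilon=e^{-a\Delta_\ell}$ and $\Lambda(K)=8\varepsilon^{-4}$. Using the same times and corresponding anchors on both sides, form the list
$$\mathcal L=\{(i,j):\ \langle F(A)_i,F(B)_j\rangle\ge\varepsilon/2\}.\tag{5}$$

**Theorem 3.4 (Short lists of candidates).** *Use the times of Theorem 3.3. For every fixed $I$, with probability at least $1-n^{-1/3}$, the list $\mathcal L$ has at most $\Lambda(K)n$ elements and contains at least $n/\Lambda(K)$ true pairs $(i,i)$. Moreover,*
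$$\log\Lambda(K)\le5a\max\big\{b_0^{40},\ (16\log\log n/\log K)^{151}\big\}.$$

We apply this theorem twice. With $K_*$ guessed anchors, the list is good enough that a sample of $\sqrt{\log n}$ pairs is entirely correct with probability $n^{-o(1)}$. With these pairs as anchors, a constant fraction of the new list is correct. A sample of $O(\log n)$ pairs from it is then correct with inverse polynomial probability, and linear assignment finishes the matching. Complete proofs are in the supplementary materials.

**Remark.** The assumption of equal means cannot simply be dropped. For each $i<j$, choose the two means to be $(1/4,3/4)$ or $(3/4,1/4)$ by a fair coin, and draw two bits with these means and covariance $1/16$. After averaging over the coins, $A$ and $B$ are independent uniform graphs, so recovery is impossible.

If $\tau=0$ were allowed, the task would include finding an isomorphism between two isomorphic graphs. For correlation tending to zero, there is low-degree evidence against polynomial time already for Erdős–Rényi graphs [19].

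**Computational aspects.** The matrices in (4) have $n^{o(1)}$ columns. Each projection is a convex program in $(X,Y)$ whose matrix constraint becomes linear after taking a Schur complement. The ellipsoid method [20] solves it to accuracy $n^{-10}$ in polynomial time.

The successive operations in (4) amplify errors by a total factor $n^{o(1)}$. Finite precision therefore changes the inner products in (5) by $o(\varepsilon)$, which the proof of Theorem 3.4 allows. The overall running time is $n^{C_\tau}$ with $C_\tau=\exp(O(\tau^{-2}\log(1/\tau)))$.

## 4 Examples

**Arbitrary metric spaces.** Let $D$ be any distance matrix of diameter at most one. Fix $s>0$ and $h\ge0$. For $i<j$, draw independently $\xi_{ij}$ uniformly in $[s,2s]$ and $\xi'_{ij},\xi''_{ij}$ uniformly in $[h,2h]$. Then
$$A=D+\xi+\xi',\qquad B=D+\xi+\xi''$$
are metrics, because each summand satisfies the triangle inequality. After division by $1+2s+2h$, they form a $\tau$-smoothed pair with $\tau=s^2/(12(1+2s+2h)^2)$. Theorem 3.1 applies however small $s$ is and however large $h$ is.

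**Arbitrary graphs.** Start from any graph and flip every pair of vertices independently with probability $s\in(0,1)$. Make two copies, and flip every pair in each copy independently with probability $h<1/2$. Then (2) holds with $\tau=s(1-s)(1-2h)^2$.

**Inhomogeneous random graphs.** Draw a parent graph with arbitrary unknown edge probabilities in $[p,1-p]$, where $p>0$. Subsample its edges twice, independently, with probability $s>0$. Then (2) holds with $\tau=s^2p(1-p)$. This gives polynomial-time exact matching in the dense case of the model of [11], at every constant correlation.

## 5 Discussion and conclusion

Slices computed from each distance matrix separately are enough to find the exact $GW$ coupling between two noisy measurements of any smoothed space. Since the two computations are separate, the comparison between them reduces to the stability of one map.

The result concerns pairs that come from a common object, and says nothing about two unrelated spaces. The exponent of the running time is very large, so the algorithm is not practical and we report no experiments. It would be interesting to make the exponent polynomial in $1/\tau$, to treat sparse graphs, and to allow a small systematic distortion between the two mean matrices.

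## 6 Supplementary materials

**Notations.** An *edge* is a pair $e=\{i,j\}$ of distinct indices, and $E_e=e_ie_j^T+e_je_i^T$. The matrix $A^e$ is $A$ with the bit at $e$ flipped, and $D_ef=f(A^e)-f(A)$. We set $p_{ii}=0$. In the binary model, $v_e=p_e(1-p_e)\ge\tau$ by Cauchy–Schwarz, and the correlation $\rho_e$ of $A_e$ and $B_e$ is at least $\tau$.

We use the inequalities of Hoeffding, McDiarmid and Berry–Esseen, symmetrization and contraction [23], and the following two results.

**Theorem 6.1 (Efron–Stein and its moment version [21]).** *Let $f$ be a real function of finitely many independent variables, each taking finitely many values. Let $V_f$ be the sum, over the variables, of the square of the largest decrease of $f$ obtainable by changing that variable. Then*
$$\operatorname{Var}f\le\mathbb EV_f,\qquad \|(f-\mathbb Ef)_+\|_{L^q}\le C\sqrt q\,\|V_f^{1/2}\|_{L^q}\quad(q\ge2).$$

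In particular, if $V_f\le v$ everywhere, then $\mathbb P(f\ge\mathbb Ef+s)\le2e^{-cs^2/v}$. Applying the theorem to $\pm f$ on $\Omega$ gives
$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_e(D_ef)^2\Big)^{1/2}\Big\|_{L^q}.\tag{6}$$

**Theorem 6.2 (Positive semidefinite Grothendieck inequality, see [22]).** *If $M$ is a real matrix with $m$ columns and the $m$ rows of the real matrix $\Phi$ have norm at most one, then $\|M\Phi\|^2\le\frac\pi2\max_{u\in\{\pm1\}^m}\|Mu\|^2$.*

## 7 Proof for stable features

In this section we prove Theorem 3.2.

**The mean.** We use the biased Fourier expansion [24]:
$$F=\sum_S\hat F_S\,\chi_S,\qquad \chi_S(A)=\prod_{e\in S}\frac{A_e-p_e}{\sqrt{v_e}}.$$
Since $\|E_e\|_\varrho^2=\varrho_{ii}+\varrho_{jj}$, stability gives $\sum_e\|D_eF\|^2\le\lambda^2n$ at every point of $\Omega$. Hence
$$\sum_S|S|\,\|\hat F_S\|^2=\sum_ev_e\,\mathbb E\|D_eF\|^2\le\lambda^2n.$$
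Let $N=\sum_S\|\hat F_S\|^2\ge\alpha n$. By independence across edges and equality of the means, followed by Jensen's inequality,
$$\mathbb E\langle F(A),F(B)\rangle=\sum_S\|\hat F_S\|^2\prod_{e\in S}\rho_e\ge\sum_S\tau^{|S|}\|\hat F_S\|^2\ge N\tau^{\lambda^2n/N}\ge\alpha\tau^{\lambda^2/\alpha}n.$$

**The variance.** Write $z=(A,B)$ and $f(z)=n^{-1/2}\langle F(A),F(B)\rangle$. For $z_0=(A_0,B_0)$, let $\varrho,\varrho'$ be given by (3) at $A_0,B_0$, and set
$$d_{z_0}(z)^2=\|A-A_0\|_\varrho^2+\|B-B_0\|_{\varrho'}^2.$$
Since $\|F\|\le\sqrt n$, we have $|f(z)-f(z_0)|\le2\lambda\,d_{z_0}(z)$. With $s=n^{1/4}/\lambda$, define
$$g(z)=\max_{z_0\in\Omega^2}\big\{f(z_0)-d_{z_0}(z)^2/s\big\}.$$
Then $f\le g\le f+\lambda^2s$, and any maximizer satisfies $d_{z_0}(z)\le2\lambda s$.

Fix a maximizer and put $M=A-A_0$. Changing $A_e$ changes $\|M\|_\varrho^2$ by at most
$$2|(\varrho M)_{ij}+(\varrho M)_{ji}|+\varrho_{ii}+\varrho_{jj}.$$
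The squares of these quantities sum to at most $C(\|\varrho M\|^2+n)\le C(\|M\|_\varrho^2+n)$. The same holds for $B$.

The point $z_0$ remains admissible in the maximum after the change. Taking the pairs $(A_e,B_e)$ as the independent variables, we obtain
$$V_g\le C(\lambda^2s^2+n)/s^2\le C\lambda^2\sqrt n.$$
Therefore $\operatorname{Var}f\le2\operatorname{Var}g+2\lambda^4s^2\le C\lambda^2\sqrt n$. Multiplying by $n$ concludes the proof. ∎

## 8 Three lemmas on mixing

Only the matrix $A$ appears in this section. The first lemma says that mixing has a small mean. Its proof is a crude version of the usual derivation of the matrix Dyson equation [25].

**Lemma 8.1 (Decay of the mean).** *For every integer $1\le T\le n^{1/20}$ there is $t\in\mathcal G(T)$ such that $\|\mathbb Ee^{\mathrm itH}\|^2\le C\tau^{-1}T^{-2/3}n$.*

*Proof.* Let $\eta=1/T$, $z=x+\mathrm i\eta$, $R=(H-z)^{-1}$ and $M=\mathbb ER$. We first prove that, for every real $x$,
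$$\|M\|^2\le Cn/\tau.\tag{7}$$

For any function $f$ we have $\mathbb E[(A_e-p_e)f]=v_e\,\mathbb E[f|_{A_e=1}-f|_{A_e=0}]$. If $R^e$ is the resolvent at $A^e$, the resolvent identity gives
$$R|_{A_e=1}-R|_{A_e=0}=-n^{-1/2}RE_eR\pm n^{-1}RE_eR^eE_eR.$$
For $e=\{i,j\}$, row $j$ of this matrix is
$$-n^{-1/2}(R_{jj}R_i+R_{ji}R_j)+n^{-1}(\alpha_{ij}R_i+\beta_{ij}R_j),$$
with scalars satisfying $|\alpha_{ij}|,|\beta_{ij}|\le2\eta^{-2}$. Multiply by $n^{-1/2}v_{ij}$, sum over $j\ne i$ and take expectations. This gives
$$\mathbb E[(H-\mathbb EH)R]=\mathbb E[(-\Xi+N)R],\qquad \Xi=\operatorname{diag}\Big(\frac1n\sum_{j\neq i}v_{ij}R_{jj}\Big)_{i},$$
where
$$N_{ii}=n^{-3/2}\sum_{j\ne i}v_{ij}\alpha_{ij},\qquad N_{ij}=v_{ij}\big(n^{-3/2}\beta_{ij}-n^{-1}R_{ji}\big)\quad(i\neq j).$$
In particular $\|N\|\le C\eta^{-2}$.

Group the edges by their smaller endpoint. Changing one group changes $R$ by a matrix of rank at most two and operator norm at most $2/\eta$. It thus changes $\Xi_{ii}$ by at most $C/(n\eta)$. Efron–Stein gives $\mathbb E\|\Xi-\mathbb E\Xi\|^2\le C\eta^{-2}$. Taking expectations in $(H-z)R=I_n$, we obtain
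$$\|(\mathbb EH-z-\mathbb E\Xi)M-I_n\|\le C\eta^{-3}.$$

Since $\operatorname{Im}\Xi\succeq0$, the matrix $M_0=(\mathbb EH-z-\mathbb E\Xi)^{-1}$ exists and has operator norm at most $1/\eta$. Hence $\|M-M_0\|\le C\eta^{-4}$.

Put $y=n^{-1}\operatorname{Im}\operatorname{tr}M\ge0$. Since $v_{ij}\ge\tau$ and $0\le\operatorname{Im}R_{ii}\le1/\eta$, we have $\operatorname{Im}(z+\mathbb E\Xi)\succeq(\eta/2+\tau y)I_n$. The identity $\operatorname{Im}M_0=M_0\operatorname{Im}(z+\mathbb E\Xi)M_0^*$ now yields
$$(\eta/2+\tau y)\|M_0\|^2\le\operatorname{Im}\operatorname{tr}M_0\le ny+C\sqrt n\,\eta^{-4}\le n(y+\eta).$$
This proves (7).

Next we integrate over $x$. Put $u=\eta^{-1/3}$. On $|x|\le u$ we use (7). On $|x|>u$ we use $\|M\|^2\le\mathbb E\|R\|^2$. An eigenvalue of $H$ in $[-u/2,u/2]$ contributes at most $4/u$ to $\int_{|x|>u}\|R\|^2dx$. Since $\|H\|^2\le n$, there are at most $4n/u^2$ other eigenvalues, and each contributes at most $\pi/\eta$. Thus
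$$\int_{\mathbb R}\|M\|^2dx\le C\tau^{-1}\eta^{-1/3}n.$$
By Plancherel's formula applied to $R=\mathrm i\int_0^\infty e^{-\mathrm it(H-z)}dt$, the left side equals $2\pi\int_0^\infty e^{-2\eta t}\|\mathbb Ee^{\mathrm itH}\|^2dt$. So the average of $\|\mathbb Ee^{\mathrm itH}\|^2$ over $[0,T]$ is at most $C\tau^{-1}T^{-2/3}n$. Finally, $t\mapsto\mathbb Ee^{\mathrm itH}$ is $\sqrt n$-Lipschitz, so rounding $t$ to the grid only changes the constant. ∎

A small Frobenius norm does not make a matrix small on every input. Tagging gives a bound for all inputs at once, including those that depend on $A$. The estimate on random sets of columns below follows the method of [26].

**Lemma 8.2 (Effect of tagging).** *Let $\zeta\le\tau$ be smaller than a suitable absolute constant, with $L=\zeta^{-3}$ an integer at most $n^{1/4}$. Let $M$ be a deterministic complex $n\times n$ matrix with $\|M\|_{op}\le1$ and $\|M\|^2\le\zeta^2n$. Then*
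$$\mathbb E\,\sup_\Phi\|M\,\mathrm{Tag}_{L,\theta}(\Phi)\|^2\le C\zeta n,$$
*where the supremum is over real matrices of any width whose rows have norm at most one.*

*Proof.* The rows $i>(1-\zeta)n$ have total squared norm at most $\zeta n+1$, so we may set them to zero. For $l\in[L]$, let $S_l$ be the set of $i\le(1-\zeta)n$ for which coordinate $l$ of $\psi_L(\theta_i)$ is nonzero. Membership requires $\theta_i$ to lie in a fixed interval of length $2/L$ modulo one.

Condition on all edges with an endpoint smaller than $i$. They determine $\theta_1,\dots,\theta_{i-1}$. The variable $\theta_i$ is then a constant plus $n^{-1/2}\sum_{j>i}A_{ij}$, with variance in $[\tau\zeta,1]$.

A Gaussian with this variance has density at most $C/\sqrt{\tau\zeta}$ modulo one. Apply Berry–Esseen, with error $C/\sqrt{\tau\zeta n}$, to each of the $O(n^{1/4})$ translates of the interval within distance $n^{1/4}$ of the mean. Use Chebyshev's inequality for the remaining translates. The conditional probability that $i\in S_l$ is then at most
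$$\beta=\frac{C}{L\sqrt{\tau\zeta}}<1.$$
Hence $S_l$ is stochastically dominated by a set $S$ that contains each index independently with probability $\beta$.

View the columns $m_i$ of $M$ as vectors of $\mathbb R^{2n}$, and put
$$h(S)=\max_{u\in\{\pm1\}^S}\Big\|\sum_{i\in S}u_im_i\Big\|=\max_{\|x\|=1}\sum_{i\in S}|\langle m_i,x\rangle|.$$
This function is increasing in $S$. For each unit $x$, the last sum has mean at most $\beta\sqrt n$. Symmetrization and contraction, with independent signs $\epsilon_i$, give
$$\|h(S)\|_{L^2}\le\beta\sqrt n+4\Big(\mathbb E\Big\|\sum_{i\in S}\epsilon_im_i\Big\|^2\Big)^{1/2}=\beta\sqrt n+4\sqrt\beta\,\|M\|.$$

The tagged matrix consists of $L$ blocks of columns, and block $l$ is supported on the rows in $S_l$. By Theorem 6.2, the expected supremum is at most $CL(\beta^2+\beta\zeta^2)n\le C\zeta n$. ∎

The third lemma treats the centered part. Consider maps $X:\Omega\to\mathbb R^{n\times d}$ for which there are $T\ge1$, $\nu>0$ and a deterministic $\Sigma\succeq0$ such that, for all $A$ and $W$,
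$$\|X\|^2\le n,\qquad \sum_e\langle W,D_eX\rangle^2\le CT^4\operatorname{tr}(W\Sigma W^T),\qquad \operatorname{tr}\Sigma\le2,\qquad\|\Sigma\|\le2\nu.\tag{8}$$

**Lemma 8.3 (The centered part is close to $\mathcal K$).**

*(i) The map $X=K^{-1/2}A_{\cdot,I}$ satisfies (8) with $T=1$ and $\nu=K^{-1/2}$.*

*(ii) If $\Phi$ is a deterministic real matrix with $\|\Phi\|^2\le n$ and $\|\Phi\Phi^T\|\le\nu n$, then $X=e^{\mathrm itH}\Phi$ satisfies (8) for $0\le t\le T$.*

*(iii) Assume (8). Let $\delta$ be smaller than a suitable absolute constant, $q\ge2$, $w\ge T^8/\delta^2$ and $\mu\ge qT^4\nu/\delta$. Then $f=\operatorname{dist}(X-\mathbb EX,\mathcal K(w,q,\mu))$ satisfies*
$$\mathbb Ef\le C\delta\sqrt n,\qquad \mathbb P(f>C\delta\sqrt n)\le2\exp\Big(-\frac{c\,\delta^2n}{T^4\nu}\Big).$$

*Proof.* (i) Take $\Sigma=I_K/K$. Each entry of $X$ depends on at most one edge, and each edge affects at most two entries.

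(ii) Let $H'=H+U$ with $U=\pm n^{-1/2}E_e$. Two applications of Duhamel's formula give
$$e^{\mathrm itH'}-e^{\mathrm itH}=\mathrm i\int_0^te^{\mathrm i(t-s)H}Ue^{\mathrm isH}ds-\iint_{s,s'\ge0,\ s+s'\le t}e^{\mathrm isH}Ue^{\mathrm i(t-s-s')H'}Ue^{\mathrm is'H}ds\,ds'.$$
Multiply by $\Phi$ and pair with $W$, viewed as a complex matrix. The two integrands are then bounded respectively by
$$n^{-1/2}(|Q_{ij}|+|Q_{ji}|)\qquad\text{and}\qquad n^{-1}(|Q_{ii}|+|Q_{jj}|+|Q_{ij}|+|Q_{ji}|).$$
In each case $Q$ is $\Phi W^*$ multiplied on both sides by unitary matrices that do not depend on $e$. For either expression, the sum of squares over $e$ is at most $C\|\Phi W^*\|^2/n$. Minkowski's inequality gives (8) with $\Sigma=I_2\otimes\Phi^T\Phi/n$.

(iii) Put $Z=X-\mathbb EX$. By (6) and (8),
$$\|\langle W,Z\rangle\|_{L^q}\le C\sqrt q\,T^2\operatorname{tr}(W\Sigma W^T)^{1/2}.$$
Apply this to $W=uv^T$, with $v$ running over an eigenbasis of $\Sigma$, and use Minkowski's inequality in $L^{q/2}$. For every $q\ge2$ we get
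$$\mathbb EZZ^T\preceq CT^4I_n,\qquad \big\|\,\|Z_i\|\,\big\|_{L^q}\le C\sqrt q\,T^2,\qquad \big\|\,\|\Sigma^{1/2}Z_i\|\,\big\|_{L^q}\le C\sqrt q\,T^2\nu.\tag{9}$$

Let $G_i=\sum_e(D_eX_i)(D_eX_i)^T$, so that $G_i\preceq CT^4\Sigma$ by (8). We have
$$D_e\langle Z_i,Z_j\rangle=\langle D_eX_i,Z_j\rangle+\langle Z_i,D_eX_j\rangle+\langle D_eX_i,D_eX_j\rangle.$$
Therefore
$$\sum_e(D_e\langle Z_i,Z_j\rangle)^2\le3\big(Z_j^TG_iZ_j+Z_i^TG_jZ_i+\operatorname{tr}(G_iG_j)\big),$$
and $\operatorname{tr}(G_iG_j)\le CT^8\nu^2$. By (6) and (9), every entry of $Y=ZZ^T-\mathbb EZZ^T$ has $L^q$ norm at most $CqT^4\nu$. Markov's inequality gives $\mathbb P([Y]_q>\mu)\le C\delta$.

Let $P$ be the diagonal projection that deletes the rows with $\|Z_i\|^2>w$. By (9), $PZZ^TP\preceq wI_n+PYP$. So $PZ\in\mathcal K(w,q,\mu)$ whenever $[Y]_q\le\mu$. Also, by (9) with exponent four,
$$\mathbb E\|Z-PZ\|^2\le\sum_i\mathbb E\|Z_i\|^4/w\le C\delta^2n.$$
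On the exceptional event we use $f\le\|Z\|\le2\sqrt n$. This proves the bound on $\mathbb Ef$.

The distance to a convex set is convex and 1-Lipschitz. If $W$ is a subgradient at $Z(A)$, then $\|W\|\le1$ and $f(A)-f(A^e)\le-\langle W,D_eX\rangle$. Thus $V_f\le CT^4\nu$, and Theorem 6.1 gives the tail bound. ∎

## 9 Properties of the features

**Size of the parameters.** The definitions give $\sum_r\Delta_r^{-1}\log b_r\le2\log b_0$ and
$$\frac{\log(1/\nu_{r+1})}{\Delta_{r+1}}=\frac{\log(1/\nu_r)}{\Delta_r}-\frac{44\log b_r}{\Delta_r}.$$
The width $d_r$ of $X^{(r)}$ satisfies $d_0=K$ and $d_{r+1}=2b_r^9d_r^{k_r}$. Since $K\ge b_0^{400}$, it follows that
$$K^{-\Delta_r/2}\le\nu_r\le K^{-\Delta_r/4},\qquad d_r\le K^{2\Delta_r}.\tag{10}$$
We have $\ell\ge1$, $\Delta_1=b_0^{40}$ and $\Delta_{r+1}\le\Delta_r^{151}$ for $r\ge1$. Hence
$$\Delta_\ell\le\max\{b_0^{40},(16\log\log n/\log K)^{151}\},\qquad b_\ell\le\Delta_\ell^4.\tag{11}$$
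So for $r\le\ell$, the numbers $b_r$, $k_r$, $\log d_r$ and $\log(1/\nu_r)$ are bounded by a fixed power of $\log\log n$.

**Lemma 9.1 (Lifting).** *The map $\mathrm{Lift}_{b_r}$ is $\sqrt{k_r}$-Lipschitz. It does not increase the norm of a row, and decreases it by at most $1/b_r$. If $r<\ell$ and $X\in\mathcal K_r$, then for every $\vartheta\in\mathbb R^n$ the matrix $\Phi=\mathrm{Tag}_{b_r^9,\vartheta}(\mathrm{Lift}_{b_r}X)$ satisfies $\|\Phi\Phi^T\|\le\nu_{r+1}n$.*

*Proof.* Write $b=b_r$ and $k=k_r$. At $x=su$ with $\|u\|=1$, the radial derivative of the lift is $u^{\otimes k}$ or $0$. In a unit direction $v\perp u$, the derivative is $(s-1/b)_+/s$ times a sum of $k$ orthonormal tensors, all orthogonal to $u^{\otimes k}$. This gives the Lipschitz bound. The claim on row norms is immediate.

Let $XX^T\preceq G=bI_n+Y$ with $[Y]_{2k}\le\mu_r$. By the Schur product theorem, the entrywise powers satisfy $0\preceq(XX^T)^{\circ k}\preceq G^{\circ k}$. Each entry of $\Phi\Phi^T$ is at most $b^{2k}$ times the corresponding entry of $(XX^T)^{\circ k}$ in absolute value. Thus
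$$\|\Phi\Phi^T\|\le b^{2k}\|G^{\circ k}\|=n\big(b^2[G]_{2k}\big)^k.$$
By (10) and (11), $[G]_{2k}\le bn^{-1/(2k)}+\mu_r\le2\mu_r$ for large $n$. Finally, $2b^2\mu_r=4b^{43}\nu_r\le b^{44}\nu_r$. ∎

**Proof of Theorem 3.3.** Tagging and mixing preserve the norm, while lifting and projecting do not increase it. So $\|X^{(r)}\|^2\le n$ for all $r$.

*Stability.* By Cauchy–Schwarz,
$$\sum_j\lambda_j\|M\|_{\varrho_j}\le\Big(\sum_j\lambda_j\Big)\|M\|_\varrho,\qquad \varrho=\frac{\sum_j\lambda_j\varrho_j}{\sum_j\lambda_j},$$
and the same holds for integrals. Stability constants therefore add.

Projections onto convex sets are 1-Lipschitz, so $X^{(0)}$ is 1-stable, with $\varrho=K^{-1}\sum_{i\in I}e_ie_i^T$.

Suppose that $X^{(r)}$ is $\lambda_r$-stable, with $\lambda_r\geq 1$. Put $b=b_r$ and $\Phi(A)=\mathrm{Tag}_{b^9,\theta}(\mathrm{Lift}_bX^{(r)})$. We have $\|\theta(A)-\theta(A_0)\|=\|A-A_0\|_{\mathbf 1\mathbf 1^T/n}$, and the lifted rows have norm at most $\sqrt b$. Hence $\Phi$ is $(\sqrt{k_r}\lambda_r+2b^{10})$-stable. By Duhamel's formula,
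$$\|e^{\mathrm itH}\Phi(A)-e^{\mathrm itH_0}\Phi(A_0)\|\le\|\Phi(A)-\Phi(A_0)\|+\int_0^t\|(H-H_0)V_s\|\,ds,$$
where $V_s=e^{\mathrm isH_0}\Phi(A_0)$. The integrand equals $\|A-A_0\|_{\varrho_s}$ for $\varrho_s=\operatorname{Re}(V_sV_s^*)/n$. This matrix depends only on $A_0$ and $s$, and has trace at most one. Since $t_r\le b^{18}$ and $\sqrt{k_r}=b^{20}$, we may take
$$\lambda_{r+1}=\sqrt{k_r}\,\lambda_r(1+2b_r^{-2}).$$
For large $C_0$ this gives $\lambda_\ell^2\le2\Delta_\ell$.

*Mass of the first slices.* Let $X=K^{-1/2}A_{\cdot,I}$ and $f=\operatorname{dist}(X-\mathbb EX,\mathcal K_0)\le2\sqrt n$. Then $\|X-X^{(0)}\|\le\|\mathbb EX\|+f$. Consequently
$$2\sqrt n\,\|X^{(0)}\|\ge\|X\|^2-\|X-X^{(0)}\|^2\ge\|X\|^2-\|\mathbb EX\|^2-4\sqrt n\,f.$$
We have $\mathbb E\|X\|^2-\|\mathbb EX\|^2\ge\tau(n-1)$. Lemma 8.3 with $\delta=b_0^{-1/2}$ gives $\mathbb Ef\le Cb_0^{-1/2}\sqrt n$. For large $C_0$ we conclude that
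$$\mathbb E\|X^{(0)}\|\ge\tau\sqrt n/3.\tag{12}$$

*Mass lost in one round.* Fix $r<\ell$, and put $b=b_r$, $\delta=1/b$, $\zeta=b^{-3}$ and $T=b^{18}$. Choose $t_r$ by Lemma 8.1, and write $U=e^{\mathrm it_rH}$ and $M=\mathbb EU$. Then $\|M\|_{op}\le1$ and $\|M\|^2\le C\tau^{-1}b^{-12}n\le\zeta^2n$. Since the lifted rows have norm at most $\sqrt b$, Lemma 8.2 gives
$$\mathbb E\|M\Phi(A)\|\le C\sqrt{b\zeta n}=C\delta\sqrt n.\tag{13}$$

Lemma 8.3 does not apply directly to $\Phi(A)$, which depends on $A$. Consider the deterministic set
$$\mathcal P=\big\{\mathrm{Tag}_{b^9,\vartheta}(\mathrm{Lift}_bX):\ X\in\mathcal K_r,\ \|X\|^2\le n,\ \vartheta\in[0,1]^n\big\}.$$
It contains $\Phi(A)$ for every $A$. Its parametrization is $b^{20}$-Lipschitz in $X\in\mathbb R^{n\times d_r}$ and $2b^{10}$-Lipschitz in $\vartheta$. So $\mathcal P$ has a $\delta\sqrt n$-net $\mathcal N\subset\mathcal P$ with $\log|\mathcal N|\le Cnd_r\log b$.

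By Lemma 9.1, Lemma 8.3 applies to every $\hat\Phi\in\mathcal N$ with $\nu=\nu_{r+1}$. Its requirements on $w$ and $\mu$ hold for $\mathcal K_{r+1}$, because $T^8/\delta^2=b^{146}$ and $T^4/\delta=b^{73}$ are at most $b_{r+1}$. Thus
$$\mathbb P\Big(\max_{\hat\Phi\in\mathcal N}\operatorname{dist}\big((U-M)\hat\Phi,\mathcal K_{r+1}\big)>C\delta\sqrt n\Big)\le2\exp\Big(Cnd_r\log b-\frac{cn}{b^{74}\nu_{r+1}}\Big)\le2e^{-n}.$$
The last inequality uses (10), which gives $1/\nu_{r+1}\ge d_r^{k_r/8}$ with $k_r=b^{40}$.

Outside this event, let $\hat\Phi$ be a net point closest to $\Phi=\Phi(A)$. Write
$$U\Phi=M\Phi+(U-M)(\Phi-\hat\Phi)+(U-M)\hat\Phi.$$
This gives $\operatorname{dist}(U\Phi,\mathcal K_{r+1})\le\|M\Phi\|+C\delta\sqrt n$. On the exceptional event the distance is at most $\sqrt n$. By (13), its expectation is at most $C\delta\sqrt n$. Since $\|U\Phi\|\ge\|X^{(r)}\|-\delta\sqrt n$, we obtain
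$$\mathbb E\|X^{(r+1)}\|\ge\mathbb E\|X^{(r)}\|-C\sqrt n/b_r.$$

Summing over $r$ and using (12) gives $\mathbb E\|F\|\ge\tau\sqrt n/4$ for large $C_0$. Hence $\mathbb E\|F\|^2\ge\tau^2n/16$. The times were chosen without reference to $I$. ∎

**Proof of Theorem 3.4.** Write $\Delta=\Delta_\ell$ and $b=b_\ell$. By (11), $b\le1/\varepsilon=n^{o(1)}$. Theorems 3.2 and 3.3 give
$$\mathbb E\langle F(A),F(B)\rangle\ge\frac{\tau^2}{16}\,\tau^{32\Delta/\tau^2}n\ge2\varepsilon n.$$
By Chebyshev's inequality, the overlap is at least $\varepsilon n$ except with probability $C\Delta\varepsilon^{-2}n^{-1/2}\le n^{-1/3}$.

Each term $\langle F(A)_i,F(B)_i\rangle$ is at most $b$. When the overlap is at least $\varepsilon n$, at least $\varepsilon n/(4b)\ge n/\Lambda(K)$ of these terms are therefore at least $3\varepsilon/4$.

The bound on the size of the list is deterministic. We have $F(A)F(A)^T\preceq bI_n+Y$, where, by (10) and the definition of $\ell$,
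$$\max_{i,j}|Y_{ij}|\le n^{2/q_\ell}\mu_\ell\le e^2\lceil\log n\rceil\,b\,K^{-\Delta/4}\le bK^{-\Delta/8}\le b\,\varepsilon^5.$$
Fix $j$, and let $S$ be the set of $i$ with $\langle F(A)_i,F(B)_j\rangle\ge2\varepsilon/5$. Since $\|F(B)_j\|^2\le b$,
$$\frac4{25}\varepsilon^2|S|^2\le b\,\Big\|\sum_{i\in S}F(A)_i\Big\|^2\le b^2|S|+b^2\varepsilon^5|S|^2\le\varepsilon^{-2}|S|+\varepsilon^3|S|^2.$$
As $\varepsilon<1/100$, this gives $|S|\le8\varepsilon^{-4}=\Lambda(K)$.

Both conclusions follow, and they remain true if the inner products in (5) are computed with error at most $\varepsilon/10$. The bound on $\log\Lambda(K)$ follows from (11). ∎

## 10 Claims about $GW$

Here $(A,B)$ is any $\tau$-smoothed pair, not necessarily binary.

**Lemma 10.1 (Global optimality).** *With probability $1-o(1)$, the identity coupling is the unique minimizer of (1).*

*Proof.* For $\sigma,\sigma'\in S_n$, put $g(\sigma,\sigma')=\sum_{i,k}A_{ik}B_{\sigma(i)\sigma'(k)}$. By Birkhoff's theorem, $n\pi$ is a convex combination of permutation matrices, with weights $\omega_\sigma$. Then
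$$n^2J(\pi)=\|A\|^2+\|B\|^2-2\sum_{\sigma,\sigma'}\omega_\sigma\omega_{\sigma'}\,g(\sigma,\sigma').$$
It suffices to prove that $g(\sigma,\sigma')<g(Id,Id)$ for every other pair.

Let $m=\max(m(\sigma),m(\sigma'))>0$. By symmetry, assume $m=m(\sigma)$. Then
$$\mathbb Eg(\sigma,\sigma')=\sum_{i,k}p_{ik}\,p_{\sigma(i)\sigma'(k)}+\sum_{i\ne k}\operatorname{Cov}(A_{ik},B_{ik})\,\mathbf 1_{\{\sigma(i),\sigma'(k)\}=\{i,k\}}.$$
The first sum is at most $\sum_{i,k}p_{ik}^2$ by Cauchy–Schwarz. The indicator vanishes whenever $\sigma(i)\ne i$ and $k\notin\{i,\sigma(i)\}$. Therefore $g(Id,Id)-g(\sigma,\sigma')$ has mean at least $\tau m(n-2)$.

This difference is a sum of at most $2mn$ terms $A_{ik}(B_{ik}-B_{\sigma(i)\sigma'(k)})$. Each term involves at most two edges, and each edge occurs in at most four terms. By McDiarmid's inequality, the difference is nonpositive with probability at most $e^{-c\tau^2mn}$. There are at most $4n^{2m}$ pairs with a given $m$, and a union bound concludes the proof. ∎

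For a sequence $Q$ of pairs $(s,s')$, let $\mathrm{Assign}(Q)$ be a permutation maximizing the linear assignment objective
$$\sum_i\frac1{|Q|}\sum_{(s,s')\in Q}A_{is}B_{\sigma(i)s'}.$$
We identify a permutation $\sigma$ with the sequence of pairs $(s,\sigma(s))$.

**Lemma 10.2 (Completing the matching).** *Fix $\Lambda\ge1$, and let $K_2=\lceil100\tau^{-2}\log n\rceil$. With probability $1-o(1)$ over $(A,B)$, the following holds for every $V\subset[n]$ with $|V|\ge n/\Lambda$. If $Q$ consists of $K_2$ independent uniform elements of $\{(s,s):s\in V\}$, then $\mathrm{Assign}(\mathrm{Assign}(Q))=Id$ with probability at least $1/2$.*

*Proof.* For $V\subset[n]$ and $\sigma\in S_n$, put
$$G(V,\sigma)=\sum_i\sum_{s\in V}A_{is}(B_{is}-B_{\sigma(i)s}).$$
Since $\sum_ip_{is}(p_{is}-p_{\sigma(i)s})\ge0$ for every $s$, we have
$$\mathbb EG(V,\sigma)\ge\tau\,m(\sigma)(|V|-1).\tag{14}$$
The following two events hold with probability $1-o(1)$.

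- For all $V$ and $\sigma$, $G(V,\sigma)\ge\mathbb EG(V,\sigma)-Cn^{3/2}\sqrt{\log n}$. This is McDiarmid's inequality with a union bound over $2^nn!$ choices.
- For all $i,j$, the average $n^{-1}\sum_sA_{is}B_{js}$ is within $C\sqrt{\log n/n}$ of its mean. This is McDiarmid's inequality with a union bound over $n^2$ choices.

Fix $(A,B)$ in these events, and fix $V$. By Hoeffding's inequality, with probability at least $1/2$ over $Q$, all $n^2$ scores computed from $Q$ are within $\tau/4$ of $|V|^{-1}\sum_{s\in V}A_{is}B_{js}$. The permutation $\sigma=\mathrm{Assign}(Q)$ scores at least as well as $Id$, so
$$G(V,\sigma)\le\tfrac\tau2\,m(\sigma)\,|V|.$$
Together with (14) and the first event, this gives $m(\sigma)\le C\Lambda\tau^{-1}\sqrt{n\log n}=o(n)$.

By the second event, the scores $n^{-1}\sum_sA_{is}B_{j\sigma(s)}$ are then uniformly within $o(1)$ of $n^{-1}\sum_s\mathbb EA_{is}B_{js}$. By (14) with $V=[n]$, the identity beats any $\sigma'\ne Id$ for these scores by at least $m(\sigma')(\tau-o(1))>0$. ∎

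## 11 Algorithm for smoothed $GW$

Let $K_1=\lceil\sqrt{\log n}\rceil$, $\Lambda_0=\Lambda(K_*)$ and $\Lambda_1=\Lambda(K_1)$. By Theorem 3.4,
$$\Lambda_0^{K_1}=n^{o(1)},\qquad \Lambda_1\text{ is bounded in terms of }\tau.$$

> **Exact matching of a smoothed pair**
>
> 1. Round both inputs to binary matrices, which are used in steps 2 to 4.
> 2. Take $(1,\dots,K_*)$ as anchors in the first matrix. For every tuple of $K_*$ distinct anchors in the second matrix and every sequence of times, compute the list (5).
> 3. For every nonempty list from step 2, repeat $n$ times: draw $K_1$ pairs independently and uniformly from the list. If no point is repeated on either side, use them as anchors and compute the list (5) for every sequence of times.
> 4. For every nonempty list from step 3, repeat $\lceil n\Lambda_1^{2K_2}\rceil$ times: draw a sequence $Q$ of $K_2$ pairs independently and uniformly from the list, and record $\mathrm{Assign}(\mathrm{Assign}(Q))$.
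> 5. Return a recorded permutation with the smallest cost $J$ for the original inputs, or any permutation if none was recorded.

**Proof of Theorem 3.1.** The first assertion is Lemma 10.1. Given it, we only need to show that the true permutation is recorded with probability $1-o(1)$.

Step 2 tries the correct anchors and the times of Theorem 3.3. By Theorem 3.4, with probability $1-o(1)$ it produces a list of size at most $\Lambda_0n$ whose true pairs are indexed by a set $V_0$ with $|V_0|\ge n/\Lambda_0$.

The anchors in step 3 depend on the data, so we count the tuples that fail. Call a tuple in $[n]^{K_1}$ *bad* if it has a repetition, or if the conclusion of Theorem 3.4 fails for it. The expected fraction of bad tuples is at most $n^{-1/3}+K_1^2/n$. By Markov's inequality, this fraction is at most $n^{-1/4}$ with probability $1-o(1)$.

On this event, whatever the set $V_0$, the fraction of bad tuples in $V_0^{K_1}$ is at most $\Lambda_0^{K_1}n^{-1/4}=o(1)$. One draw in step 3 from the list above therefore gives true pairs forming a good tuple with probability at least $\frac12\Lambda_0^{-2K_1}=n^{-o(1)}$. One of the $n$ draws succeeds with probability $1-o(1)$.

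Step 3 thus produces a list of size at most $\Lambda_1n$ with at least $n/\Lambda_1$ true pairs. A draw from it in step 4 is entirely true with probability at least $\Lambda_1^{-2K_2}$. Conditionally on this, its elements are independent and uniform among those true pairs. Lemma 10.2 holds for all large sets $V$ simultaneously, so the true permutation is then recorded with probability at least $1/2$. One of the repetitions succeeds with probability $1-o(1)$.

There are at most $n^{K_*}$ anchor tuples in step 2. For each value of $K$, the number of time sequences is $\prod_{r<\ell}(b_r^{36}+1)\le\Delta_\ell$. Finally, $\Lambda_1^{2K_2}=n^{O(\tau^{-2}\log\Lambda_1)}$. Each list and each assignment is computed in polynomial time, so the whole algorithm is polynomial. Every estimate depends on the law of $(A,B)$ only through $\tau$, which gives the stated uniformity. ∎
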